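# PID Distributed Optimization Without Friction: Convergence in Dimension One, Oscillation in Two, Divergence in Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether differences between the local costs can replace the friction term in second-order PID distributed optimization. The answer depends on the dimension of the decision variable. For smooth strongly convex scalar costs and a small integral gain, the frictionless algorithm is bounded and reaches consensus from every initial state. It converges globally if and only if the costs do not all differ by affine functions near the optimum, and the sharp decay exponent is determined by the first higher derivative at which they disagree. In contrast, for every graph and every choice of positive gains, there are planar costs with a periodic solution that is not in consensus, and three-dimensional costs with an exponentially divergent solution. These costs can have condition number arbitrarily close to one.

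## I. INTRODUCTION

In distributed optimization (DO), agents on a graph minimize the sum of their private costs by communicating with their neighbors. Many continuous-time DO algorithms are feedback laws for the consensus error. Proportional-Integral (PI) laws were developed for single integrators in [2], [3] and for double integrators in [4]–[6]. Derivative action was added by Zhu and Tian [7] and by Tao, Yue and Cao [1]. First-order PID flows for constrained problems now have a general convergence theory [8].

Besides its P, I and D terms, the second-order algorithm of [1] contains a friction term, and its authors attribute the slow convergence of [7] to the absence of that term. Friction is also essential to the analysis in [6], whose gain condition reads $c_3<c_2c_5$ in the notation below and cannot hold when the friction $c_5$ vanishes. If all costs are equal, friction is plainly needed, because the agents can oscillate together forever. If the costs differ, however, a common oscillation pulls the agents apart, and the D term dissipates their disagreement. This raises the question: *can the differences between the local costs do the work of friction?*

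Related effects are known. Frequency mismatch can stop coupled oscillators [9], and the stability of partially damped linear networks is an observability question [10]. The difficulty here is that the integral term injects energy, and nonlinear costs can transfer this energy to the undamped common motion. Exact PID gain regions are available for classes of fully actuated nonlinear plants [11], but they assume a positive definite input matrix, which a Laplacian is not.

The closest result in spirit is due to Zhao, Zhu and Guo [12]. They show that PID control globally regulates manipulators with one degree of freedom and can fail with two. One of their counterexamples is a circular motion at the frequency where the I and D terms cancel. In our setting strong convexity can keep all natural frequencies far above that value, so a different mechanism is required. For discrete-time heavy-ball methods, cycles that quadratic costs do not reveal appear in [13], [14].

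This paper answers the question in every dimension. In dimension one the answer is yes, under an exact condition on the costs and with sharp rates. In every higher dimension the answer is no, whatever the gains, although quadratic costs suggest the opposite. To the best of our knowledge, both statements are new.

Section II formulates the problem, Section III states the results, and Section IV gives two examples. Section V concludes, and the proofs are in the Appendix.

## II. PRELIMINARY

### A. Notations

The Euclidean norm is $\|\cdot\|$, and $\mathbf 1$ is the all-one vector. We write $a\asymp b$ if $a/b$ lies between two positive constants. The graph is weighted, undirected and connected, with $N\ge2$ vertices and Laplacian $L$. The smallest positive and the largest eigenvalues of $L$ are $\lambda_2(L)$ and $\lambda_{\max}(L)$. Set $\mathcal L=L\otimes I_n$ and $\Pi=(I_N-\frac1N\mathbf 1\mathbf 1^{\mathrm T})\otimes I_n$.

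### B. Problem Statement

The agents seek the minimizer $z^*$ of $\sum_{i=1}^N f_i(z)$ over $z\in\mathbb R^n$. Fix $0<m<l$.

**Assumption 1.** Each $f_i$ is $m$-strongly convex and has an $l$-Lipschitz gradient.

Let $x=\mathrm{col}(x_1,\dots,x_N)$ and $f(x)=\sum_i f_i(x_i)$. Algorithm 2 of [1] is

$$
\dot x=v,\qquad \dot v=-c_1\nabla f(x)-c_2\mathcal Lx-c_3\lambda-c_4\mathcal Lv-c_5v,\qquad \dot\lambda=\mathcal Lx, \tag{1}
$$

with $\sum_i\lambda_i(0)=0$ and $c_1,\dots,c_4>0$. A variant in [1] replaces $c_3\lambda$ by $c_3\mathcal L\lambda$. At $c_5=0$, that variant is identified in [1] with the algorithm of [7].

We treat both forms together. Absorb $c_1$ into the costs. Put $\mu=c_3\lambda$ and $p=1$ for (1), and $\mu=c_3\mathcal L\lambda$ and $p=2$ for the variant. Unless stated otherwise, $c_5=0$. The dynamics become

$$
\ddot x+c_4\mathcal L\dot x+\nabla U(x)+\mu=0,\qquad \dot\mu=c_3\mathcal L^px,\qquad \textstyle\sum_i\mu_i=0, \tag{2}
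$$

where $U(x)=f(x)+\frac{c_2}2x^{\mathrm T}\mathcal Lx$.

Translate $z^*$ to the origin, subtract from each $f_i$ its tangent plane there, and shift $\mu_i$ accordingly. We may then assume $f_i(0)=0$ and $\nabla f_i(0)=0$. The state $\xi=\mathrm{col}(x,v,\mu)$ has the unique equilibrium $\xi=0$, and solutions exist for all $t\in\mathbb R$. Direct differentiation gives the energy balance

$$
E=\tfrac12\|v\|^2+U(x)+\mu^{\mathrm T}x,\qquad \dot E=c_3x^{\mathrm T}\mathcal L^px-c_4v^{\mathrm T}\mathcal Lv. \tag{3}
$$

Quadratic costs are settled by a standard eigenvector argument.

**Lemma 1.** Let $f_i(z)=\frac12z^{\mathrm T}H_iz$ with symmetric $H_i\succeq mI$, and suppose

$$
c_3\lambda_{\max}(L)^{p-1}<c_4m. \tag{4}
$$

Then (2) is exponentially stable if and only if there are no $u\neq0$ and $h$ such that $H_iu=hu$ for all $i$. With any friction $c_5>0$, the algorithm is always exponentially stable.

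*Proof:* See Appendix A.

## III. MAIN RESULTS

By Lemma 1, generic quadratic costs need no friction in any dimension. For general costs, the cases $n=1$ and $n\ge2$ must be separated.

### A. Frictionless PID in Dimension One

**Theorem 1.** Let $n=1$. There are $c^*,C>0$, depending only on $m,l,c_2,c_4,\lambda_2(L)$ and $\lambda_{\max}(L)$, such that the following hold under Assumption 1 whenever $0<c_3\le c^*$.

1. Every solution of (2) satisfies $\|\xi(t)\|\le C\|\xi(0)\|$ for $t\ge0$. Moreover, $x_i-x_j\to0$ and $v_i-v_j\to0$ for all $i,j$.
2. The equilibrium is globally asymptotically stable if and only if there is no neighborhood of $z^*$ on which all the differences $f_i-f_j$ are affine.

*Proof:* See Appendix B.

**Remark 1.** The constant $c^*$ depends neither on the initial state nor on how much the costs differ. Some bound on $c_3$ is necessary. If $c_3\lambda_2(L)^{p-1}>c_4(m+c_2\lambda_2(L))$, the Routh–Hurwitz criterion shows that identical quadratics of curvature $m$, and hence all nearby quadratics, have an unstable mode.

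The rate of convergence is governed by the order of contact of the costs.

**Theorem 2.** In the setting of Theorem 1, let the $f_i$ be $C^{k+1}$ near $z^*$ for some $k\ge1$. Suppose that their derivatives of orders $2,\dots,k$ at $z^*$ are the same for all agents, and that those of order $k+1$ are not.

1. If $k=1$, every solution converges exponentially.
2. If $k\ge2$, every solution satisfies $\|\xi(t)\|=O(t^{-1/(2k-2)})$. For a nonempty open set of initial states, $\|\xi(t)\|\asymp t^{-1/(2k-2)}$ as $t\to\infty$.

*Proof:* See Appendix C.

### B. Frictionless PID in Higher Dimensions

In higher dimensions, even the first part of Theorem 1 fails.

**Theorem 3.** Fix any connected graph, any $0<m<l$, any $c_2,c_3,c_4>0$ and $p\in\{1,2\}$.

1. If $n\ge2$, there are $C^\infty$ costs satisfying Assumption 1 for which (2) has a periodic solution with $\Pi x\not\equiv0$.
2. If $n\ge3$, there are $C^\infty$ costs satisfying Assumption 1 for which (2) has a solution with $\Pi x$ unbounded and $\|x_i(t)-z^*\|\ge ae^{bt}$ for all $i$ and $t\ge0$, where $a,b>0$.

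In both cases the costs can be chosen with $\nabla^2f_1(z^*)-\nabla^2f_2(z^*)$ nonsingular. The equilibrium is then locally exponentially stable whenever (4) holds.

*Proof:* See Appendix D.

**Remark 2.** By (3), slow disagreement adds energy and fast disagreement removes it. In the construction, the agents move together at two nearby fast frequencies. Their costs are shaped so that they disagree mainly at the slow difference of these frequencies.

The divergence survives a small amount of friction.

**Corollary 1.** In the setting of Theorem 3 with $n\ge3$, there is $\bar c_5>0$ such that, for every $c_5\in[0,\bar c_5]$, the algorithm with friction $c_5$ has an exponentially divergent solution for some $C^\infty$ costs satisfying Assumption 1.

*Proof:* See Appendix D.

**Remark 3.** If (4) holds and $0<c_5\le\bar c_5$, every quadratic instance converges while some nonquadratic instance diverges. Quadratic tests therefore cannot certify the gains. The condition in Theorem 2 of the arXiv version of [1] holds whenever the gains and edge weights are small, and it places no lower bound on $c_5$. Corollary 1 shows that it is not sufficient as stated. That theorem is not used here.

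## IV. EXAMPLES

### A. Example 1

Take two agents, $0<c_3\le c^*$, and

$$f_1(z)=(z-1)^2+g(z),\qquad f_2(z)=(z+1)^2-g(z).$$

The global objective is $2z^2+2$ for every $g$. For $g=0$, some solutions oscillate forever. For $g=\cos z$, all solutions converge exponentially. For $g=\sin z$, all solutions converge, and the sharp rate is $t^{-1/2}$. The behavior thus depends on how one fixed objective is divided between the agents.

### B. Example 2

Take the ring of 20 agents and the gains $c_2=0.65$, $c_3=0.156$, $c_4=0.52$ used in [1], with $p=1$ and the friction removed. Let $m=1$ and $l=1.1$ after absorbing $c_1$. Condition (4) holds, so generic quadratic instances converge exponentially. Nevertheless, the construction of Appendix D, with frequencies $1.01$ and $1.02$, gives an exponentially divergent instance in $\mathbb R^3$.

## V. CONCLUSION

Differences between the local costs can replace friction in second-order PID distributed optimization in dimension one. In dimension two no choice of the remaining gains guarantees consensus, and from dimension three on no choice guarantees boundedness. The optimal value of $c^*$ remains open, as does the question whether planar solutions can be unbounded for arbitrarily small $c_3$.

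## VI. APPENDIX

### A. Proof of Lemma 1

Allow $c_5\ge0$ and let $H=\mathrm{diag}(H_i)$. Let $s$ be an eigenvalue with eigenvector $\mathrm{col}(x,sx,\mu)$. Then $x\ne0$, and we normalize $\|x\|=1$.

Suppose $\mathcal Lx\neq0$. With $\kappa=\bar x^{\mathrm T}\mathcal Lx>0$ and $h=\bar x^{\mathrm T}Hx\ge m$,

$$s^3+(c_5+c_4\kappa)s^2+(h+c_2\kappa)s+c_3\bar x^{\mathrm T}\mathcal L^px=0.$$

By (4), the constant term lies in $(0,c_4\kappa m)$. The Routh–Hurwitz criterion gives $\operatorname{Re}s<0$.

Otherwise $x=\mathbf 1\otimes u$. Summing over the agents shows that $h=-(s^2+c_5s)$ is an eigenvalue of $\frac1N\sum_iH_i$, so $h>0$. If $c_5>0$, then $\operatorname{Re}s<0$. If $c_5=0$, then $s\ne0$ forces $\mu=0$, and hence $H_iu=hu$ for all $i$. Conversely, such a pair gives the undamped solution $x_i=u\cos(\sqrt h\,t)$, $\mu=0$. ∎

### B. Proof of Theorem 1

The proof constructs an amplitude $r$ for the common oscillation that is almost unaffected by slow changes of $\mu$. This idea is borrowed from the adiabatic invariants of classical mechanics [15].

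Assume $c_3\le1$ and (4). All constants depend only on the quantities listed in the theorem, and in particular not on $c_3$. The function $U$ is $m$-strongly convex and has an $M$-Lipschitz gradient, where $M=l+c_2\lambda_{\max}(L)$. Write $x=qe+w$ with $e=\mathbf 1/\sqrt N$ and $w=\Pi x$. Put $T=2\pi/\sqrt m$ and

$$\delta(t)=\|\dot w(t)\|+\int_{t-T}^t(\|\dot w\|+\|\dot\mu\|)\,ds.$$

**(i) Estimates over one oscillation.** Fix a time and call it $0$. Write $\delta=\delta(0)$, and mark the values of the state at that time by the subscript $0$. Define

$$U_0(x)=U(x)+\mu_0^{\mathrm T}x,\qquad \varphi(q)=U_0(qe+w_0),\qquad b(q)=\Pi\nabla U_0(qe+w_0).$$

Let $\bar q$ minimize $\varphi$, and define $R\ge0$ by $R^2=\frac12\dot q_0^2+\varphi(q_0)-\varphi(\bar q)$. On $[-T,0]$ we have $\|w-w_0\|+\|\mu-\mu_0\|\le\delta$, so (2) gives

$$
\ddot q+\varphi'(q)=O(\delta),\qquad \ddot w+c_4L\dot w+b(q)=O(\delta). \tag{5}
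$$

Let $\hat q$ solve $\ddot{\hat q}+\varphi'(\hat q)=0$ with the same data at time $0$. If $R>0$, Sturm comparison shows that its period is at most $T$. Its two turning points lie on opposite sides of $\bar q$, at distance at least $R\sqrt{2/M}$. Gronwall's inequality gives $|q-\hat q|+|\dot q-\dot{\hat q}|\le C\delta$ on $[-T,0]$. Consequently,

$$
|q-\bar q|+|\dot q|+|\ddot q|\le C(R+\delta)\quad\text{on }[-T,0]. \tag{6}
$$

There is also a constant $K\ge1$ such that, if $R>K\delta$, then $q$ visits every point within $R/\sqrt M$ of $\bar q$ during $[-T,0]$.

Let $\psi$ be a $C^1$ function on a subinterval of $[-T,0]$ that vanishes at its endpoints. Multiply the second equation of (5) by $\psi$ and integrate $\psi\ddot w$ by parts. This gives

$$
\Big\|\int\psi(t)\,b(q(t))\,dt\Big\|\le C\delta\|\psi\|_{C^1}. \tag{7}
$$

Take first a fixed $\psi$ of integral one. Since $b$ is $M$-Lipschitz, (6) and (7) yield

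$$
\|\nabla U_0(\bar qe+w_0)\|=\|b(\bar q)\|\le C(R+\delta). \tag{8}
$$

Next suppose that

$$
R>K\delta,\qquad \rho>0,\qquad |q_1-\bar q|+\rho\le R/\sqrt M. \tag{9}
$$

Let $\chi\in C^1(\mathbb R)$ be supported in $[-1,1]$. Take $\psi=\chi((q-q_1)/\rho)\,\dot q/\rho$ between two times at which $q=q_1-\rho$ and $q=q_1+\rho$. By (6) and $R/\rho\ge\sqrt M$, we have $\|\psi\|_{C^1}\le C_\chi(R/\rho)^2$. The substitution rule, which does not require $q$ to be monotone, turns (7) into

$$
\Big\|\int b(q_1+\rho s)\chi(s)\,ds\Big\|\le C_\chi(R/\rho)^2\,\delta. \tag{10}
$$

**(ii) The amplitude.** Fix an even $C^1$ probability density $\phi$ supported in $[-1,1]$. For a constant $B\ge M$ chosen below and $r\ge0$, let

$$G(\mu,r)=Br^2+\min_{y\in\mathbb R^N}\Big\{\int U(y+rse)\phi(s)\,ds+\mu^{\mathrm T}y\Big\}.$$

By strong convexity, the minimizer $y(\mu,r)$ is unique and continuous. Hence $G$ is $C^1$, with $\nabla_\mu G=y$ and

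$$\partial_rG=2Br+\int s\,e^{\mathrm T}[\nabla U(y+rse)-\nabla U(y)]\phi(s)\,ds.$$

It follows that

$$
2Br\le\partial_rG\le(2B+M)r,\qquad Br^2\le G(\mu,r)-G(\mu,0)\le(B+\tfrac M2)r^2. \tag{11}
$$

Since $E\ge G(\mu,0)$, the equation $G(\mu,r)=E$ defines a unique $r\ge0$ for each state, and $r^2$ is locally Lipschitz in the state. From now on $y=y(\mu,r)$. We claim that, for a suitable $B$,

$$
\|\Pi(x-y)\|\le C\delta\quad\text{at all times}. \tag{12}
$$

In the notation of (i),

$$E-G(\mu_0,0)=R^2+\tfrac12\|\dot w_0\|^2+[\varphi(\bar q)-\min U_0].$$

The bracket lies between $0$ and $\|b(\bar q)\|^2/(2m)$. Thus (8) and (11) give

$$R^2\le(B+\tfrac M2)r^2,\qquad Br^2\le C_1(R+\delta)^2,$$

where $C_1$ does not depend on $B$. Fix $B=\max\{M,16MC_1\}$.

The function $\tilde U(x)=\int U_0(x+rse)\phi(s)\,ds$ is $m$-strongly convex and has minimizer $y$. Let $q_1$ minimize $q\mapsto\tilde U(qe+w_0)$. Then $|q_1-\bar q|\le r$, and $\nabla\tilde U(q_1e+w_0)$ is orthogonal to $e$. Therefore

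$$m\|w_0-\Pi y\|\le\|\nabla\tilde U(q_1e+w_0)\|=\Big\|\int b(q_1+rs)\phi(s)\,ds\Big\|.$$

If $R\le K\delta$, the right side is at most $\|b(\bar q)\|+2Mr\le C\delta$. If $R>K\delta$, then $0<2r\le R/\sqrt M$ and $R/r\le C$, so (10) applies with $\rho=r$ and $\chi=\phi$. This proves (12).

**(iii) The Lyapunov function.** Let

$$V=(2B+M)r^2-E.$$

By (11) and $-G(\mu,0)\asymp\|\mu\|^2$, we have $V\asymp r^2+\|\mu\|^2$. Furthermore,

$$r^2\asymp E-G(\mu,0)\asymp\|v\|^2+\|x-y(\mu,0)\|^2,\qquad \|y(\mu,0)\|\le\|\mu\|/m.$$

Hence $V\asymp\|\xi\|^2$.

Differentiate $G(\mu,r)=E$ and use (3). For almost every $t$,

$$\beta\,\frac{d}{dt}r^2=-c_4v^{\mathrm T}Lv+c_3(x-y)^{\mathrm T}L^px\quad\text{for some }\beta\in[B,B+\tfrac M2].$$

Where $r=0$, both sides vanish, because $r^2$ is minimal, $v=0$ and $x=y$. Put

$$D=c_4v^{\mathrm T}Lv+\tfrac{c_3}2x^{\mathrm T}L^px,\qquad J(t)=\int_{t-T}^tD(s)\,ds.$$

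Since $(2B+M)/\beta\in[2,3]$, Young's inequality gives

$$\dot V\le-D+\tfrac92c_3(x-y)^{\mathrm T}L^p(x-y).$$

We have $\|\dot w\|^2+\|\dot\mu\|^2\le CD$, so $\delta^2\le C(D+J)$. By (12), there is a constant $C_2$ such that

$$\dot V\le-D+\varepsilon(D+J),\qquad\varepsilon=C_2c_3.$$

Choose $c^*$ so that $c_3\le c^*$ implies $c_3\le1$, (4), and $2\varepsilon(1+T)\le1$. Define

$$W(t)=V(t)+2\varepsilon\int_{t-T}^t(s-t+T)D(s)\,ds.$$

The vector field is globally Lipschitz, so $\|\xi(s)\|\le C\|\xi(t)\|$ for $s\in[t-T,t]$. Therefore

$$
W\asymp\|\xi\|^2,\qquad \dot W=\dot V+2\varepsilon(TD-J)\le-\varepsilon(D+J). \tag{13}
$$

**(iv) Convergence.** By (13), $\|\xi(t)\|\le C\|\xi(0)\|$ and $\int_0^\infty D\,dt<\infty$. Since $D$ is uniformly continuous on $[0,\infty)$, it tends to zero. This proves part 1.

The $\omega$-limit set of a solution consists of solutions with $x_i=\zeta(t)$ for all $i$ and with constant $\mu$. Along these,

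$$\ddot\zeta+f_i'(\zeta)+\mu_i=0,\qquad N\ddot\zeta+\textstyle\sum_if_i'(\zeta)=0.$$

If $\zeta\equiv0$, then $\mu=0$. Otherwise $\zeta$ oscillates over a neighborhood of $0$, on which every $f_i'-f_j'$ is constant. If no such neighborhood exists, every solution therefore tends to $0$.

Conversely, if such a neighborhood exists, the normalized costs coincide on it. Small synchronous oscillations with $\mu=0$ then solve (2) and do not converge. ∎

### C. Proof of Theorem 2

We keep the notation of Appendix B, but constants may now depend on the costs and on $c_3$. The hypothesis gives

$$\Pi\nabla U(qe)=a\,q^k+o(|q|^k),\qquad a\in\mathbb R^N\setminus\{0\}.$$

By Theorem 1, every solution converges.

**(i) Upper bound.** Let $\delta'=\delta+\|w_0\|$. We claim that $\delta'\ge c\|\xi_0\|^k$ for small $\xi_0$. We have $|\bar q|\le(M/m)\|w_0\|$. Together with (8) and the definition of $R$, this gives

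$$R\le C\|\xi_0\|,\qquad \|\xi_0\|\le C(R+\delta').$$

For any fixed $K'$, the claim follows if $R\le K'\delta'$.

Otherwise, with $K'$ large enough, (9) holds for $q_1=0$ and $\rho=R/(2\sqrt M)$, and $\rho\asymp\|\xi_0\|$. Choose $\chi$ with $\int\chi=0$ and $\int s^k\chi=1$. Since

$$b(q)=\mu_0+aq^k+o(|q|^k)+O(\|w_0\|),$$

inequality (10) gives $\frac12\|a\|\rho^k\le C\delta'$. This proves the claim.

Now $\delta'^2\le C(D+J)$, so (13) yields $\dot W\le-cW^k$ for all large $t$. Integration gives the upper bounds in both parts.

**(ii) Lower bound.** Let $k\ge2$, and let $h$ be the common value of $f_i''(0)$. Put $\eta=\mathrm{col}(w,\dot w,\mu)$ and $P=\frac12\dot q^2+U(qe)$. Near the origin,

$$\nabla f(x)=\nabla f(qe)+hw+O(\|x\|\|w\|).$$

Consequently,

$$\dot\eta=A\eta+O(|q|^k+\|x\|\|w\|),\qquad \dot P=O(\|\xi\|^3).$$

Here $A$ describes the disagreement dynamics for identical quadratics of curvature $h$. It is Hurwitz by (4) and Appendix A. In a suitable Euclidean norm $\|\cdot\|_*$, we thus have

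$$\tfrac d{dt}\|\eta\|_*\le-c\|\eta\|_*+C_3P^{k/2}$$

for small $\xi$ with $\eta\neq0$.

Consider the open set $\Omega=\{\|\eta\|_*<(2C_3/c)P^{k/2}\}$. At its small nonzero boundary points, the logarithmic derivative of $\|\eta\|_*$ is at most $-c/2$, while that of $P^{k/2}$ is $O(\|\xi\|)$. Solutions that start small stay small by Theorem 1. Hence sufficiently small solutions that start in $\Omega$ remain there.

Along them, $E=P+O(\|\xi\|\|\eta\|)\asymp\|\xi\|^2$. By (3), $\dot E\ge-C\|\eta\|^2\ge-C'E^k$. Integration gives $E(t)\ge c'(1+t)^{-1/(k-1)}$, which is the lower bound. ∎

### D. Proofs of Theorem 3 and Corollary 1

We first take $n\in\{2,3\}$. Adjusting a closed orbit by localized potentials is a familiar technique in Hamiltonian dynamics; see, for instance, [16].

**(i) A reference orbit.** For identical quadratics of curvature $h$, a Laplacian eigenvalue $\kappa>0$ contributes the polynomial

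$$s^3+c_4\kappa s^2+(h+c_2\kappa)s+c_3\kappa^p.$$

It has a root on the imaginary axis only if $c_4\kappa(h+c_2\kappa)=c_3\kappa^p$. Call the finitely many such values of $h$ exceptional.

Fix a unit eigenvector $\sigma$ of $L$ with eigenvalue $\kappa>0$. Choose a small $\nu>0$ and an integer $j\ge2$ such that $\omega_1=j\nu$ and $\omega_2=(j+1)\nu$ have nonexceptional squares and

$$
m<\omega_1^2<\omega_2^2<l,\qquad c_4\kappa\nu^2<c_3\kappa^p. \tag{14}
$$

In this appendix $T=2\pi/\nu$. For $\alpha>0$, define

$$
\begin{aligned}
n=2:&\quad H=\mathrm{diag}(\omega_1^2,\omega_2^2),&&\gamma(t)=(\cos\omega_1t,\ \alpha\cos(\omega_2t+1)),\\
n=3:&\quad H=\mathrm{diag}(\omega_1^2,\omega_1^2,\omega_2^2),&&\gamma(t)=(\cos\omega_1t,\ \sin\omega_1t,\ \alpha\cos(\omega_2t+1)).
\end{aligned}
$$

Then $\ddot\gamma+H\gamma=0$ and $\gamma$ is $T$-periodic. It avoids the origin; for $n=2$ this holds because $\pi$ is irrational.

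Call $t\in\mathbb R/T\mathbb Z$ *regular* if $\sin\omega_1t\ne0$ and $\gamma(t)$ is visited at no other time modulo $T$. All but finitely many times are regular. Indeed, $\gamma(t')=\gamma(t)$ forces $t'=\pm t+dT/j$ for an integer $0\le d<j$. For each such map other than the identity, equality of the last coordinates is an analytic equation in $t$ that does not hold identically. For the minus sign, this again uses the irrationality of $\pi$.

For $n=2$, let $\mathcal C=C_c^\infty(\mathbb R^2)$ and let $\mathbf n(t)$ be a unit normal to $\dot\gamma(t)$. For $n=3$, let $\mathcal C$ consist of the positively 2-homogeneous functions that are smooth away from $0$, and let $\mathbf n(t)$ be a unit normal to both $\gamma(t)$ and $\dot\gamma(t)$. Choose $\mathbf n$ smooth on the regular times.

Let $a_0,a_1$ be smooth functions supported in a sufficiently short interval around a regular time. Then some $g\in\mathcal C$ satisfies

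$$
g(\gamma(t))=a_0(t),\qquad \mathbf n(t)^{\mathrm T}\nabla g(\gamma(t))=a_1(t), \tag{15}
$$

and vanishes near the rest of the curve. For $n=2$, use the local coordinates $\gamma(t)+s\mathbf n(t)$ and set $g=\chi(s)(a_0(t)+sa_1(t))$, where $\chi$ is a narrow cutoff equal to one near $0$. For $n=3$, use the coordinates $r(\gamma(t)+s\mathbf n(t))$, $r>0$, and multiply the same expression by $r^2$. The resulting thin cone misses the rest of the curve, because $\gamma$ lies on a cylinder that each ray from $0$ meets at most once.

If $a_0=0$, then $\nabla g(\gamma)=a_1\mathbf n$. By a partition of unity, every field $a\mathbf n$ with $a\in L^2(0,T)$ is thus an $L^2$ limit of fields $\nabla g(\gamma)$ with $g\in\mathcal C$.

**(ii) Perturbations that add or remove energy.** For a $T$-periodic forcing $F\in L^2$, consider

$$
\ddot u+c_4\kappa\dot u+(H+c_2\kappa I)u+\vartheta=-F,\qquad\dot\vartheta=c_3\kappa^pu. \tag{16}
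$$

The homogeneous system has no eigenvalue on the imaginary axis, so (16) has a unique $T$-periodic solution. The quadratic form

$$Q(F)=\int_0^T\big(c_3\kappa^p\|u\|^2-c_4\kappa\|\dot u\|^2\big)\,dt$$

is continuous on $L^2$ and does not depend on $\alpha$.

Let $F_d=\cos(d\nu t)\,e_n$, where $d\ge1$ is an integer and $e_n$ is the last coordinate vector. The response $u$ is a nonzero sinusoid of frequency $d\nu$. Hence $Q(F_d)$ has the sign of $c_3\kappa^p-c_4\kappa d^2\nu^2$, which is positive for $d=1$ by (14) and negative for large $d$.

As $\alpha\to0$, we have $\mathbf n\mathbf n^{\mathrm T}e_n\to e_n$ almost everywhere, so $\mathbf n\mathbf n^{\mathrm T}F_d\to F_d$ in $L^2$. Fix $\alpha$ small enough to preserve the signs for $d=1$ and for one large $d$. By (i), there are $g_+,g_-\in\mathcal C$ with

$$
Q(\nabla g_+(\gamma))>0>Q(\nabla g_-(\gamma)). \tag{17}
$$

The corresponding responses $u_+$ and $u_-$ are linearly independent, since these signs are opposite.

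**(iii) Perturbations that close the orbit.** For $g\in\mathcal C$, let $Y_g$ solve $\ddot Y_g+HY_g=-\nabla g(\gamma)$ with zero initial data. Put $S(g)=(Y_g(T),\dot Y_g(T))$. We claim that $S(\mathcal C)$ and $(\gamma(0),\dot\gamma(0))$ together span $\mathbb R^{2n}$.

Every linear functional on $\mathbb R^{2n}$ has the form $(y,y')\mapsto Y(T)^{\mathrm T}y'-\dot Y(T)^{\mathrm T}y$ for some solution of $\ddot Y+HY=0$. Its value at $S(g)$ is $-\int_0^TY^{\mathrm T}\nabla g(\gamma)\,dt$. Suppose this vanishes for all $g\in\mathcal C$. Work on a short interval of regular times where the last coordinate of $\gamma$ is nonzero.

Taking $a_0=0$ in (15) shows that $\mathbf n^{\mathrm T}Y=0$ there. Hence $Y=a(t)\gamma+b(t)\dot\gamma$ with smooth coefficients, where $a=0$ if $n=2$. For arbitrary $a_0$ we then get $\int(2aa_0+b\dot a_0)\,dt=0$, using Euler's identity if $n=3$. Thus $\dot b=2a$.

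For $n=2$, this says that $b$ is constant. For $n=3$, we also have

$$0=\ddot Y+HY=\ddot a\,\gamma+(2\dot a+\ddot b)\dot\gamma+2\dot b\,\ddot\gamma,$$

and $\det(\gamma,\dot\gamma,\ddot\gamma)=\omega_1(\omega_1^2-\omega_2^2)\gamma_3\neq0$. So again $\dot b=0$ and $a=0$.

By uniqueness of solutions, $Y=b\dot\gamma$ for all $t$. The functional takes the value $b(\|\dot\gamma(0)\|^2+\gamma(0)^{\mathrm T}H\gamma(0))$ at $(\gamma(0),\dot\gamma(0))$, and this vanishes only if $b=0$. The claim follows. Choose $g_1,\dots,g_{2n-1}\in\mathcal C$ such that the vectors $S(g_k)$ and $(\gamma(0),\dot\gamma(0))$ form a basis.

**(iv) Exact solutions.** Consider the costs

$$
f_i(z)=\tfrac12z^{\mathrm T}Hz+\sigma_i\big(\epsilon_+g_+(z)+\epsilon_-g_-(z)\big)+\sum_{k=1}^{2n-1}\theta_kg_k(z). \tag{18}
$$

Start (2) with average position $\gamma(0)$, average velocity $\dot\gamma(0)$, and disagreement state $\eta=\mathrm{col}(\Pi x,\Pi v,\mu)(0)$. We solve

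$$
\xi(T)=\rho\,\xi(0) \tag{19}
$$

for the unknowns $(\theta,\rho,\eta)$.

At $\epsilon_\pm=0$, the triple $(0,1,0)$ is a solution, with $x_i=\gamma$ for all $i$. The equation is smooth nearby, since $\gamma$ avoids the origin. Its Jacobian is block diagonal, because the unperturbed average and disagreement dynamics decouple and the $g_k$ act equally on all agents.

The block from $(\theta,\rho)$ to the averages is invertible by (iii). The block from $\eta$ to the disagreement is $e^{TA}-I$, where $A$ is the unperturbed disagreement matrix. It is invertible because $\omega_1^2$ and $\omega_2^2$ are nonexceptional. The implicit function theorem therefore solves (19) smoothly for small $\epsilon_\pm$.

Put $(\epsilon_+,\epsilon_-)=\epsilon(1-\tau,\tau)$ with $\tau\in[0,1]$. Then $\theta$, $\rho-1$ and $\eta$ are $O(\epsilon)$. To first order in $\epsilon$, the disagreement is the periodic response to a forcing along $\sigma$, which is given by (16). Thus

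$$
\Pi x=\epsilon\,\sigma\otimes\big((1-\tau)u_++\tau u_-\big)+O(\epsilon^2) \tag{20}
$$

in $C^1[0,T]$, uniformly in $\tau$. Since $u_+$ and $u_-$ are independent, $\Pi x\not\equiv0$ for all $\tau$ and all small $\epsilon>0$.

Let $E_0>0$ be the energy of the reference orbit. By (19), (3) and (20),

$$(\rho-1)\big(2E_0+O(\epsilon)\big)=E(\xi(T))-E(\xi(0))=\epsilon^2Q\big((1-\tau)\nabla g_+(\gamma)+\tau\nabla g_-(\gamma)\big)+O(\epsilon^3).$$

For small $\epsilon>0$, (17) gives $\rho>1$ at $\tau=0$ and $\rho<1$ at $\tau=1$. At some intermediate $\tau$ we have $\rho=1$, and this is the periodic solution of part 1.

For $n=3$, take $\tau=0$ instead. The vector field is positively homogeneous of degree one, so (19) implies $\xi(t+T)=\rho\,\xi(t)$ for all $t\ge0$, with $\rho>1$. This is the divergent solution of part 2.

**(v) Admissible costs.** For small $\epsilon$ and $t\ge0$, the trajectories $x_i(t)$ avoid a fixed ball around $0$. Let $\chi_0$ be a smooth cutoff supported in that ball and equal to one near $0$. Multiply the perturbation of $\frac12z^{\mathrm T}Hz$ in (18) by $1-\chi_0$, and add $\epsilon\chi_0(z)\|z\|^2$ to $f_1$. The constructed solutions are unchanged.

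The new costs are $C^\infty$, with $\nabla^2f_i=H+O(\epsilon)$ uniformly on $\mathbb R^n$. By (14), they satisfy Assumption 1 for small $\epsilon$. Moreover, $z^*=0$ and $\nabla^2f_1(0)-\nabla^2f_2(0)=2\epsilon I$.

For larger $n$, add $\frac12h_i\|z'\|^2$ in the remaining coordinates $z'$, with distinct $h_i\in[m,l]$, and keep those coordinates at equilibrium. Under (4), local exponential stability follows from Lemma 1 by linearization. This proves Theorem 3.

Finally, for $n=3$ include $c_5$ as one more parameter in (19). For $\tau=0$ and fixed small $\epsilon$, the inequality $\rho>1$ and the strict Hessian bounds persist for all small $c_5\ge0$. Friction preserves homogeneity, so the same argument proves Corollary 1. ∎
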